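# Simple decrease is almost always sufficient: generic convergence of line search methods and of the globalized sSQP method

Claude

*Autonomous unpublished manuscript*

**Abstract** The inexact restoration globalization of stabilized sequential quadratic programming (sSQP) due to Fernández, Pilotta and Torres accepts steps by a test with no Armijo term. Such a test can fail. We prove that failure is exceptional, for that algorithm and for scaled projected gradient methods in general. Take a function with locally Lipschitz Hessian on a box in $\mathbb R^n$, and a positive definite scaling that is a locally Lipschitz function of the current point and Hessian. After almost every polynomial perturbation of degree at most $3n+5$, every bounded sequence obtained by halving the step until the function does not increase converges to a stationary point. If the scaling ignores the Hessian or dominates it, the sequence automatically satisfies the nonmonotone Armijo condition with memory $n$ and converges R-linearly. This memory is optimal. For unconstrained problems and Hessian-free scalings, degree four suffices in every dimension, whereas degree one can fail. Finally, for data with locally Lipschitz Hessians, memoryless Lipschitz matrices and any fixed starting point, the sSQP algorithm is almost surely well defined after an arbitrarily small random perturbation of the objective. No constraint qualification is used.

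**Keywords** Line search · Sufficient decrease · Generic convergence · Stabilized sequential quadratic programming · Inexact restoration

## 1 Introduction

Let $\Omega=\{x\in\mathbb R^n\mid a\le x\le b\}$, with $a_l<b_l$ for all $l$. We are concerned with the nonlinear program

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\ x\in\Omega, \tag{1}$$

where $h$ has $m$ components, and with problems

$$\text{minimize } P(x)\quad\text{subject to}\quad x\in\Omega, \tag{2}$$

such as those in which $P$ is an augmented Lagrangian of (1).

The sSQP method [17] converges superlinearly near a primal-dual solution satisfying second-order sufficiency, without constraint qualifications [7]. Fernández, Pilotta and Torres [6] globalized it by treating the multiplier as a variable in which feasibility can be restored exactly, and then applying the line search of Fischer and Friedlander [8]. For affine constraints, from the second inner step on, their acceptance test reduces to *simple decrease*:

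$$P(x+td)\le P(x). \tag{3}$$

Line search theory rests instead on *sufficient decrease* [2],

$$P(x+td)\le P(x)+c\,t\langle\nabla P(x),d\rangle,\qquad c>0,$$

and it is classical that (3) is not enough [4, Sect. 6.3]. The classical failure does occur in the algorithm of [6]. Its inner loop can run forever on a regular convex problem (Example 1), so [6, Lemma 3] does not hold as stated.

One may add a sufficient decrease test, as is done for inexact restoration in [3]. We ask how often such a test is needed. The answer is almost never.

1. For almost every objective, a bounded sequence of scaled projected gradient steps, with finitely many step sizes and memoryless Lipschitz scalings, converges to a stationary point as soon as its function values settle (Theorem 1). The exceptional objectives do not depend on the starting point.

2. If a single scaling is used, which ignores or dominates the Hessian, then for almost every objective step halving with test (3) implies, on bounded sets,
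$$P(x^{j+1})\le P(x^{j-n})+c\,t_j\langle\nabla P(x^j),d^j\rangle,\qquad j\ge n \tag{4}$$
(Theorem 2 and Corollary 1). This is the condition of Grippo, Lampariello and Lucidi [9] with memory $n$. It holds although the method never tests it. Memory $n-1$ fails for an open set of objectives.

3. With memoryless Lipschitz matrices and a fixed starting point, the unmodified algorithm of [6] is well defined for almost every objective (Theorem 3). For analytic data the problem need not be perturbed. It suffices to cycle through $n+m+1$ generic trial steps, and then all starting points are covered (Theorem 4).

Two earlier theories work with simple decrease. Pattern search confines its iterates to a lattice [16, 5]. Trust region methods that accept any decrease still use a ratio test to control the radius. They have a stationary accumulation point [11], but may also have nonstationary ones [18]. Convergence theorems based on the Łojasiewicz inequality assume sufficient decrease [1]. Reich and Zaslavski [12] prove generic convergence of descent methods in a different sense, with a fixed convex function and a generic field of directions. We know of no earlier result that derives sufficient decrease from simple decrease.

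Our notion of "almost every" is prevalence [10]. The idea of counting equations along orbit segments, with periodic orbits treated separately, comes from delay embedding theory [15, 13]. Those theorems do not apply here, because they perturb the observed function independently of the dynamics, whereas $P$ determines both. Generic strict complementarity and nondegeneracy go back to [14].

Section 2 describes the line search methods. Section 3 studies trajectories on which $P$ is constant, and Sect. 4 proves the main results. Section 5 treats the sSQP algorithm. Examples and conclusions are in Sects. 6 and 7.

We write $C^{2,1}$ for the functions on $\mathbb R^n$ with locally Lipschitz second derivatives, and $\mathbb S^n$ for the symmetric matrices. For $x\in\Omega$ we set $J(x)=\{l\mid a_l<x_l<b_l\}$ and $\nu(x)=|J(x)|$. Index sets used as subscripts select subvectors and submatrices. The space of polynomials on $\mathbb R^n$ of degree at most $\delta$ is $\mathcal P_\delta$, and it carries Lebesgue measure. Bounds may be infinite, except in Sect. 5.

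## 2 Line search methods with simple decrease

A *scaling* is a locally Lipschitz map $B:\mathbb R^n\times\mathbb S^n\to\mathbb S^n$ with positive definite values. It is *Hessian-free* if it does not depend on its second argument. For $x\in\Omega$, let $d(x)$ solve

$$\underset{d}{\text{minimize}}\ \ \langle\nabla P(x),d\rangle+\tfrac12\langle B(x,\nabla^2P(x))d,d\rangle\quad\text{subject to}\quad x+d\in\Omega, \tag{5}$$

and put $\Delta(x)=-\langle\nabla P(x),d(x)\rangle$. The optimality condition of (5), tested at $d=0$, gives

$$\Delta(x)\ge\langle B(x,\nabla^2P(x))d(x),d(x)\rangle. \tag{6}$$

For any scaling, $d(x)=0$ if and only if $x$ is stationary for (2).

The solution of (5) is locally Lipschitz in its data. Indeed, let $z$ and $z'$ minimize $\langle g,z\rangle+\frac12\langle Bz,z\rangle$ over $\Omega$ for data $(g,B)$ and $(g',B')$. Adding the two optimality conditions yields
$$\lambda_{\min}(B)\|z-z'\|\le\|g-g'\|+\|B-B'\|\,\|z'\|.$$

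**Algorithm 1** (Step halving) Fix a scaling $B$.

**Step 0:** Choose $x^0\in\Omega$ and set $j=0$.

**Step 1:** Compute $d^j=d(x^j)$.

**Step 2:** Let $t_j$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $P(x^j+td^j)\le P(x^j)$.

**Step 3:** Set $x^{j+1}=x^j+t_jd^j$, increase $j$ and return to Step 1.

For $x$ in a compact set $K\subset\Omega$ and $t\in(0,1]$, there are constants $L,\mu>0$ with
$$P(x+td(x))\le P(x)-t\Delta(x)+Lt^2\|d(x)\|^2,\qquad \Delta(x)\ge\mu\|d(x)\|^2.$$
Hence the step sizes used at points of $K$ belong to a finite set that depends only on $P$, $B$ and $K$.

It costs nothing to be more general. A *rule* is a pair $(t,B)$ consisting of a number $t\in(0,1]$ and a scaling. Given a set $\mathcal R$ of rules, a *trajectory* is a finite or infinite sequence in $\Omega$ with $x^{j+1}=x^j+t_jd^j$, where $(t_j,B_j)\in\mathcal R$ and $d^j$ solves (5) at $x^j$ with $B=B_j$. The rules may be selected in any manner. A trajectory is *flat* if $P$ is constant on it.

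Throughout Sects. 3 and 4 we assume the following.

**Assumption A1** The set $\mathcal R$ is countable, and $P=P_0+p$ with a fixed $P_0\in C^{2,1}$ and $p\in\mathcal P_\delta$. Moreover, one of the following holds:

- $\delta\ge3n+5$;
- $\delta\ge4$, $\Omega=\mathbb R^n$, and all scalings are Hessian-free.

## 3 Flat trajectories

The first lemma says that a system with more independent conditions on $p$ than free parameters is almost never solvable.

**Lemma 1** *Let $U\subset\mathbb R^q$ and $e>q$. For $u\in U$, let $(E_1(u),E_2(u)):\mathcal P_\delta\to\mathbb R^e\times\mathbb R^{e'}$ be a surjective linear map, locally Lipschitz in $u$. Let $\Psi:U\times\mathbb R^{e'}\to\mathbb R^e$ be locally Lipschitz. Then the polynomials $p$ such that*
$$E_1(u)p=\Psi(u,E_2(u)p)\quad\text{for some }u\in U$$
*form a null set. The case $e'=0$ is allowed.*

*Proof* Given $u_0\in U$, choose a linear map $E_3$ such that $\Theta(u)=(E_1(u),E_2(u),E_3)$ is invertible at $u_0$. On a neighborhood of $u_0$ in $U$, the inverse exists and is Lipschitz. The polynomials that solve the equation with $u$ in this neighborhood lie in the image of
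$$(u,v,w)\mapsto\Theta(u)^{-1}(\Psi(u,v),v,w).$$
This map is locally Lipschitz in $q+\dim\mathcal P_\delta-e<\dim\mathcal P_\delta$ variables, so its image is null. Countably many such neighborhoods cover $U$. □

Surjectivity will come from Hermite interpolation: *values, gradients and Hessians at $M$ distinct points $y^1,\dots,y^M$ can be prescribed arbitrarily in $\mathcal P_{3M-1}$.* To see this, multiply $\prod_{l\ne i}\langle x-y^l,y^i-y^l\rangle^3$ by a quadratic. The product has zero data at each $y^l$ with $l\neq i$, and arbitrary data at $y^i$.

**Lemma 2** *For almost every $p$, each flat trajectory $x^0,\dots,x^{n+1}$ contains a stationary point $x^j$ with $j+\nu(x^j)\le n$.*

*Proof* Suppose first that $\delta\ge3n+5$, so that we can interpolate at $n+2$ points.

For a trajectory with $N$ steps, put $z^i=x^i+d^i$. Its *type* consists of its rules, the sets $J_i=J(z^i)$, the bounds taken by the other coordinates of each $z^i$, and the set $J(x^N)$. There are countably many types, so we may fix one.

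Let $v\in\mathbb R^\Sigma$ collect the coordinates $z^i_{J_i}$ for $0\le i<N$. Since

$$x^{i+1}=(1-t_i)x^i+t_iz^i, \tag{7}$$

all the points are affine functions of $(x^0,v)$. Optimality in (5) gives $\Sigma$ equations

$$[\nabla P(x^i)]_{J_i}=-\big[B_i(x^i,\nabla^2P(x^i))(z^i-x^i)\big]_{J_i},\qquad 0\le i<N. \tag{8}$$

We exclude three flat configurations by Lemma 1. In each case $U$ is the set of parameters for which the indicated points are distinct. The map $E_1$ lists the first derivatives of $p$ and the differences $p(x^i)-p(x^0)$ that the equations prescribe. The map $E_2$ lists the Hessians of $p$ at the points. All terms involving $P_0$ go into $\Psi$.

(i) *Cycles: $2\le N\le n+1$, $x^N=x^0$, and $x^0,\dots,x^{N-1}$ are distinct.* Since $\prod_i(1-t_i)<1$, relation (7) and $x^N=x^0$ determine $x^0$ as an affine function of $v$. There are $\Sigma$ parameters. Flatness and (8) give $\Sigma+N-1$ equations.

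(ii) *Long paths: $N=n+1$ and all points are distinct.* There are $n+\Sigma$ parameters and $\Sigma+n+1$ equations.

(iii) *Late arrivals: $N\le n$, all points are distinct, $x^N$ is stationary, and $N+\nu(x^N)>n$.* Stationarity adds the equations $[\nabla P(x^N)]_{J(x^N)}=0$. There are $n+\Sigma$ parameters and $\Sigma+N+\nu(x^N)$ equations.

Thus none of these occurs for almost every $p$. Now take a flat trajectory $x^0,\dots,x^{n+1}$, and truncate it at the first stationary point among $x^0,\dots,x^n$, if there is one. In what remains, consecutive points differ. A repeated point would produce configuration (i), so all points are distinct. Since (ii) does not occur, a truncation took place. Since (iii) does not occur, the required inequality holds.

Suppose next that the second alternative of A1 holds. We must exclude flat trajectories with $x^0$ nonstationary. Let $N$ be the first index for which $x^N$ lies in the affine hull of its predecessors. Then $2\le N\le n+1$, and $x^0,\dots,x^{N-1}$ are affinely independent. We have the $nN$ equations
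$$\nabla P(x^i)=-t_i^{-1}B_i(x^i)(x^{i+1}-x^i),\qquad 0\le i<N.$$
Choose affine functions $\beta_0,\dots,\beta_{N-1}$ such that $\beta_i$ equals $1$ at $x^i$ and $0$ at the other $N-1$ points. Products of $\beta_i^2$ with affine functions realize arbitrary values and gradients at these points.

If $x^N$ is one of the earlier points, there are $nN$ parameters and $nN+N-1$ independent equations.

Otherwise, the barycentric coordinates of $x^N$ add $N-1$ parameters. At least two of these coordinates, say $\beta_i(x^N)$ and $\beta_l(x^N)$, are nonzero. The quartic $\beta_i^2\beta_l^2$ vanishes together with its gradient at all earlier points, but it does not vanish at $x^N$. Hence there are $nN+N$ independent equations and $nN+N-1$ parameters.

Lemma 1 applies in both cases. □

We also need an infinitesimal version of Lemma 2 at stationary points. Given $t_0,\dots,t_\nu\in(0,1]$, define
$$\pi_i=\prod_{l<i}(1-t_l),\qquad q_i(\kappa)=\prod_{l<i}(1-t_l\kappa)^2,\qquad i=1,\dots,\nu+1.$$
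Let $\Gamma(\kappa_1,\dots,\kappa_\nu)$ be the square matrix whose $i$-th row is
$$\big(\pi_i-1,\ q_i(\kappa_1)-1,\ \dots,\ q_i(\kappa_\nu)-1\big).$$

**Lemma 3** *For almost every $p$, each stationary point $\bar x$ has the following properties, where $J=J(\bar x)$, $\nu=|J|$ and $W=[\nabla^2P(\bar x)]_{JJ}$.*

(a) *$\partial_lP(\bar x)\ne0$ for all $l\notin J$, and $W$ is nonsingular.*

(b) *Let $(t_0,B),\dots,(t_\nu,B)\in\mathcal R$ with $B$ Hessian-free, and let $\kappa_1,\dots,\kappa_\nu$ be the eigenvalues of $([B(\bar x)]_{JJ})^{-1}W$. Then $\Gamma(\kappa_1,\dots,\kappa_\nu)$ is nonsingular.*

*Proof* Fix the relatively open face of $\Omega$ that contains $\bar x$. It has dimension $\nu$. If $\partial_lP(\bar x)=0$ for some $l\notin J$, then $\nu+1$ partial derivatives vanish at $\bar x$. Lemma 1 excludes this. If $\nu=0$, then $\Gamma=(-t_0)$ and we are done. Let $\nu\geq1$.

The polynomials $q_i-1$ have distinct positive degrees. Therefore the vectors $(q_i(\kappa)-1)_i$, $\kappa\in\mathbb R$, span $\mathbb R^{\nu+1}$. The first column of $\Gamma$ is nonzero, so $\nu$ of these vectors complete it to a basis. It follows that $(\det\Gamma)^2$ is a nonzero symmetric polynomial in $\kappa_1,\dots,\kappa_\nu$.

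For a fixed positive definite $\bar B$, every real $\nu$-tuple is the spectrum of $\bar B^{-1}W$ for some $W\in\mathbb S^\nu$. So at each point of the face, both $\det W$ and $(\det\Gamma)^2$ are nonzero polynomials in $W$.

Write $p(x)=\langle g,x_J\rangle+\tilde p(x)$, where $\tilde p$ contains the remaining monomials. Let $Z$ be the set of pairs $(x,\tilde p)$, with $x$ in the face, at which one of the two polynomials vanishes for $W=[\nabla^2(P_0+\tilde p)(x)]_{JJ}$. The quadratic coefficients of $\tilde p$ vary $W$ freely, so $Z$ is null by Fubini's theorem.

Stationarity forces $g=-[\nabla(P_0+\tilde p)(\bar x)]_J$. The exceptional polynomials thus lie in the image of $Z$ under
$$(x,\tilde p)\mapsto\big(-[\nabla(P_0+\tilde p)(x)]_J,\ \tilde p\big).$$
This is a locally Lipschitz map between spaces of equal dimension, so the image is null. There are only countably many choices of face and rules. □

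## 4 Convergence analysis

We first expand the iteration near a stationary point $\bar x$ that satisfies Lemma 3(a). Fix a scaling, let $A$ be the complement of $J=J(\bar x)$, and put $\bar B=[B(\bar x,\nabla^2P(\bar x))]_{JJ}$. For $x\in\Omega$ define
$$u(x)=x_J-\bar x_J,\qquad w(x)=\sum_{l\in A}|\partial_lP(\bar x)|\,|x_l-\bar x_l|,\qquad s(x)=\big(w(x)+\|u(x)\|^2\big)^{1/2}.$$

**Lemma 4** *Let $x^+=x+td(x)$ with $t\in(0,1]$. As $x\to\bar x$ in $\Omega$,*

$$w(x^+)=(1-t)w,\qquad u(x^+)=(I-t\bar B^{-1}W)u+O(s^2), \tag{9}$$

$$P(x)-P(\bar x)=w+\tfrac12\langle Wu,u\rangle+O(s^3), \tag{10}$$

$$\Delta(x)=w+\langle\bar B^{-1}Wu,Wu\rangle+O(s^3), \tag{11}$$

*where $u,w,s$ are evaluated at $x$. In particular, near $\bar x$ the function $\Delta$ lies between two positive multiples of $s^2$, there is no other stationary point, and $|P(x)-P(\bar x)|\le C\Delta(x)$ for some $C$.*

*Proof* By stationarity and Lemma 3(a), we have $w=\langle\nabla P(\bar x),x-\bar x\rangle$ and $x_A-\bar x_A=O(s^2)$. Taylor's formula gives (10), and also $[\nabla P(x)]_J=Wu+O(s^2)$.

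Since $d(x)\to0$, the components in $A$ of $\nabla P(x)+Bd(x)$ have the same strict signs as those of $\nabla P(\bar x)$. The corresponding bounds are therefore active in (5), that is, $d_A=\bar x_A-x_A$. The other bounds are inactive, so
$$d_J=-B_{JJ}^{-1}\big([\nabla P(x)]_J+B_{JA}d_A\big)=-\bar B^{-1}Wu+O(s^2).$$
These formulas give (9) and (11). The last assertions follow because $W$ is nonsingular. □

The first main result does not even require monotonicity.

**Theorem 1** *Let A1 hold. For almost every $p$, every bounded infinite trajectory that uses finitely many rules and satisfies $P(x^{j+1})-P(x^j)\to0$ converges to a stationary point of (2). In particular, for a given scaling and almost every $p$, every bounded sequence generated by Algorithm 1 converges to a stationary point.*

*Proof* Take $p$ as in Lemmas 2 and 3. Suppose that $\|d^{j+n}\|\ge\epsilon>0$ for infinitely many $j$. Along a subsequence, the segments $x^j,\dots,x^{j+n+1}$ use the same rules and converge. By continuity, their limit is a flat trajectory whose point of index $n$ is nonstationary. Every rule fixes stationary points, so the earlier points are nonstationary too. This contradicts Lemma 2.

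Hence $d^j\to0$, and all accumulation points are stationary. The accumulation points of a bounded sequence with vanishing steps form a connected set. By Lemma 4, that set is a single point.

The last assertion follows from the finiteness of the set of step sizes, shown in Sect. 2. □

*Remark 1* Theorem 1 also covers searches along the projection arc and searches that increase a regularization term. These use the rules $(1,2^iB)$ and $(1,B+2^iI)$. On a compact set, all sufficiently large $i$ give simple decrease.

The second main result bounds the Armijo term by the observed changes of $P$.

**Theorem 2** *Let A1 hold with $\mathcal R=\mathcal T\times\{B\}$. Assume that $B$ is Hessian-free, or that $B(x,M)-M$ is positive semidefinite for all $(x,M)$. Then almost every $p$ has the following property. For each compact $K\subset\Omega$ and each finite $\mathcal T_0\subset\mathcal T$, there is $c>0$ such that*

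$$\sum_{i=0}^{n}|P(x^{i+1})-P(x^i)|\ge c\,\Delta(x^n) \tag{12}$$

*for all trajectories $x^0,\dots,x^{n+1}$ in $K$ with step sizes in $\mathcal T_0$.*

*Proof* Take $p$ as in Lemmas 2 and 3, and suppose that no such $c$ exists. Then there are trajectories $x_k^0,\dots,x_k^{n+1}$ for which the left side of (12), denoted $V_k$, satisfies

$$V_k<\Delta(x_k^n)/k. \tag{13}$$

After passing to a subsequence, they have the same step sizes $t_0,\dots,t_n$ and converge to a flat trajectory. By Lemma 2, the limit has a stationary point $\bar x$ at an index $j$ with $j+\nu\le n$, where $\nu=\nu(\bar x)$. Thus $x_k^i\to\bar x$ for all $i\ge j$.

Suppose that $B(x,M)-M$ is always positive semidefinite. Taylor's formula and (6) give, for large $k$,
$$P(x_k^n)-P(x_k^{n+1})\ge\Big(t_n-\frac{t_n^2}{2}\Big)\Delta(x_k^n)-O\big(\|d(x_k^n)\|^3\big)\ge\frac{t_n}{4}\Delta(x_k^n).$$
This contradicts (13).

Suppose now that $B$ is Hessian-free. Choose a $\bar B$-orthonormal basis of eigenvectors of $\bar B^{-1}W$, with eigenvalues $\kappa_l\ne0$. Let $\alpha_l$ be the coordinates of $u(x_k^j)$ in this basis, and write $w=w(x_k^j)$ and $s=s(x_k^j)$.

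Because $j+\nu\le n$, at least $\nu+1$ steps follow index $j$. Form $\pi_i$, $q_i$ and $\Gamma$ from $t_j,\dots,t_{j+\nu}$. Iterating (9) and using (10), we obtain for $i=1,\dots,\nu+1$
$$P(x_k^{j+i})-P(x_k^j)=(\pi_i-1)\,w+\sum_{l=1}^{\nu}\big(q_i(\kappa_l)-1\big)\frac{\kappa_l\alpha_l^2}{2}+O(s^3).$$
Up to $O(s^3)$, the right sides are the components of
$$\Gamma\,\big(w,\ \kappa_1\alpha_1^2/2,\ \dots,\ \kappa_\nu\alpha_\nu^2/2\big)^\top.$$
The matrix $\Gamma$ is nonsingular by Lemma 3(b), and the vector it multiplies has norm at least a positive multiple of $s^2$. Each left side is at most $V_k$ in absolute value. Hence $V_k\ge c's^2$ for large $k$, with $c'>0$ independent of $k$.

On the other hand, (9) gives $s(x_k^n)=O(s)$, so $\Delta(x_k^n)=O(s^2)$ by (11). This again contradicts (13). □

**Corollary 1** *Let $B$ and $p$ be as in the proof of Theorem 2, with $\mathcal T=\{2^{-i}\mid i\ge0\}$, and let $K\subset\Omega$ be compact. There are $c,C>0$ such that every sequence of Algorithm 1 that stays in $K$ has the following properties.*

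(a) *It satisfies (4).*

(b) *It converges R-linearly to a stationary point.*

(c) *For $0<\epsilon\le1$, at most $C(1+\log(1/\epsilon))$ of its iterates have $\Delta(x^j)>\epsilon$.*

*Proof* Write $P_j=P(x^j)$ and $\Delta_j=\Delta(x^j)$. The values $P_j$ are nonincreasing, so (12) reads

$$P_{j-n}-P_{j+1}\ge c\Delta_j,\qquad j\ge n. \tag{14}$$

Since $t_j\le1$, this proves (a).

By Theorem 1, $x^j$ tends to a stationary point $\bar x$. Put $e_j=P_j-P(\bar x)\ge0$. For large $j$, Lemma 4 and (14) give a constant $C_0$ with
$$e_{j+1}\le e_j\le C_0(e_{j-n}-e_{j+1}).$$
Thus $e_{j+1}\le\frac{C_0}{1+C_0}e_{j-n}$, and $e_j$ tends to zero R-linearly. By (6) and (14), $\|d^j\|^2=O(e_{j-n})$. Summing the steps proves (b).

The set $K$ contains finitely many stationary points. Let $\mathcal V$ be the set of their values. By Lemma 4 and compactness, there is $C_1\ge1$ with $\operatorname{dist}(P(x),\mathcal V)\le C_1\Delta(x)$ on $K$. Put $c_1=c/C_1$ and $\psi(v)=\max\{\epsilon,\operatorname{dist}(v,\mathcal V)\}$.

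If $j\ge n$ and $\Delta_j>\epsilon$, then $[P_{j+1},P_{j-n}]$ has a subinterval of length $c_1\psi(P_j)$ that contains $P_j$. Since $\psi$ is 1-Lipschitz,
$$\int_{P_{j+1}}^{P_{j-n}}\frac{dv}{\psi(v)}\ge\frac{c_1}{1+c_1}.$$
The sum of these integrals over $j$ is at most
$$(n+1)\int_{\min_KP}^{\max_KP}\frac{dv}{\psi(v)}=O\big(1+\log(1/\epsilon)\big).$$
This proves (c). □

## 5 Well-definedness of the sSQP algorithm

In this section $\Omega$ is bounded. For a multiplier estimate $\lambda^k$ and a penalty parameter $\rho_k$, the method of [6] uses
$$F_k(x,\lambda)=f(x)+\frac{\|\lambda\|^2}{2\rho_k},\qquad H_k(x,\lambda)=h(x)-\frac{\lambda-\lambda^k}{\rho_k},$$
and $\phi_k(X,\theta)=\theta F_k(X)+(1-\theta)\|H_k(X)\|$. At the restored point $Y=(x,\lambda^k+\rho_kh(x))$ we have $H_k(Y)=0$, and $F_k(Y)$ equals
$$P^k(x)=f(x)+\frac{1}{2\rho_k}\|\lambda^k+\rho_kh(x)\|^2.$$

The linear constraint of the sSQP subproblem [6, (19)] forces its solution to have the form $D=(d,\rho_k\nabla h(x)^\top d)$. After this substitution, the subproblem is exactly (5) with

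$$P=P^k,\qquad B=Q+\rho_k\nabla h(x)\nabla h(x)^\top, \tag{15}$$

where $Q$ is the chosen Hessian approximation. The method can therefore be written as follows. In [6], all trial steps $\tau_j$ equal $1$.

**Algorithm 2** Fix $r,\theta_0\in(0,1)$, positive numbers $\epsilon_k,\alpha_L,\alpha_U,\rho_0$, and a periodic sequence $\{\tau_j\}\subset(0,1]$.

**Step 0:** Choose $(x^0,\lambda^0)\in\Omega\times\mathbb R^m$ and set $k=0$.

**Step 1:** Stop if the KKT residual at $(x^k,\lambda^k)$ is below a tolerance.

**Step 2:** Set $X^0=(x^k,\lambda^k)$. For $j=0,1,\dots$, let $x^{k,j}$ be the primal part of $X^j$, and do the following.

- **Step 2.1:** Compute the restored point $Y^j$ and the direction $D^j$ at $x^{k,j}$.
- **Step 2.2:** If $\|D^j\|<\epsilon_k$, obtain $(x^{k+1},\lambda^{k+1})$ from $Y^j+D^j$ by projecting the multiplier onto $[-\alpha_L\sqrt{\rho_k},\alpha_U\sqrt{\rho_k}]^m$, and go to Step 3.
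- **Step 2.3:** Take the largest $\theta_{j+1}\in\{2^{-i}\theta_j\mid i\ge0\}$ for which $Z=Y^j$ satisfies
$$\phi_k(Z,\theta_{j+1})-\phi_k(X^j,\theta_{j+1})\le-\tfrac{1-r}{2}\|H_k(X^j)\|. \tag{16}$$
- **Step 2.4:** Take the largest $t_j\in\{2^{-i}\tau_j\mid i\ge0\}$ for which $Z=Y^j+t_jD^j$ satisfies (16), and set $X^{j+1}=Z$.

**Step 3:** Choose $\rho_{k+1}\in\{\rho_k,10\rho_k\}$ by the progress test of [6], whose form is irrelevant here. Increase $k$ and return to Step 1.

We require the matrices to have no memory.

**Assumption A2** The matrix used at $x=x^{k,j}$ is $Q(x,\lambda^k,\rho_k,\nabla^2f(x))$, where $Q$ is a fixed locally Lipschitz map with symmetric positive definite values.

This allows $Q=I$. It also allows the Hessian of the Lagrangian with its eigenvalues raised to a fixed positive floor. Under A2, the matrix $B$ in (15) is a scaling for each $k$.

**Lemma 5** *Let $f,h\in C^{2,1}$ and let A2 hold. The searches in Steps 2.3 and 2.4 are finite. If Step 2 does not end at iteration $k$, then for every $N$ the data (15) admit a flat trajectory with $N$ steps and no stationary point, whose step of index $i$ has size in $\{2^{-l}\tau_i\mid l\ge0\}$.*

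*Proof* All points of the inner loop lie in a bounded set. Put $\eta_j=\|H_k(X^j)\|$. Since $\|Y^j-X^j\|=\rho_k\eta_j$, there is $\beta$ with
$$|F_k(Y^j)-F_k(X^j)|\le\beta\eta_j.$$
The test of Step 2.3 therefore holds whenever $\theta_{j+1}(1+\beta)\le(1+r)/2$. So this search is finite, and $\theta_j$ is eventually equal to some $\theta>0$.

Next, $H_k(Y^j)=0$, $\nabla H_k(Y^j)^\top D^j=0$ and $\langle\nabla F_k(Y^j),D^j\rangle=-\Delta(x^{k,j})$. Also $\|D^j\|=O(\|d^j\|)$, where $d^j$ is the primal part of $D^j$. Taylor's formula and (6) give constants $\mu,L>0$ with
$$\phi_k(Y^j+tD^j,\theta_{j+1})-\phi_k(Y^j,\theta_{j+1})\le(-\theta\mu t+Lt^2)\|d^j\|^2,\qquad 0<t\le1.$$
Thus every trial step $t\le\theta\mu/L$ passes (16), and only finitely many step sizes occur.

Suppose that the loop is infinite. By (16), the bounded sequence $\phi_k(X^j,\theta)$ is eventually nonincreasing, and $\eta_j\to0$. Hence $F_k(X^j)$ converges, and so does $P^k(x^{k,j})=F_k(Y^j)$. Moreover $\|D^j\|\ge\epsilon_k$, so $\|d^j\|$ stays away from zero.

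Consider segments of $N$ steps that start at multiples of the period of $\{\tau_j\}$. A subsequence of them has common step sizes and converges. Its limit is the required trajectory. □

Theorem 1 cannot be applied directly, because $\lambda^k$ depends on the perturbation of $f$. The way around this is that values of $f$ affect the algorithm only through discrete decisions.

**Theorem 3** *Let $f_0,h\in C^{2,1}$, let A2 hold, and let $\tau_j\equiv1$. Fix the parameters and the starting point of Algorithm 2. For any $\eta>0$, let*
$$f(x)=f_0(x)+\sum_{\alpha}\xi_\alpha\frac{x^\alpha}{\alpha!},$$
*where $\alpha$ runs over all multi-indices and the $\xi_\alpha$ are independent and uniform on $[-\eta,\eta]$. Then, with probability one, every execution of Step 2 ends.*

*Proof* The series is an entire function. It and all its partial derivatives are bounded by $\eta e^{\|x\|_1}$.

Suppose that Step 2 first fails to end at iteration $k$. Let $y^1,\dots,y^M$ be the primal points at which subproblems were solved in earlier outer iterations, with $M=0$ if $k=0$. The *record* of the run consists of $k$, the lengths of the earlier inner loops, their step sizes, the numbers $\rho_0,\dots,\rho_k$, and the pattern of equalities among the $y^l$. There are countably many records, and failure with a given record is a Borel event. We show that each such event has probability zero.

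Let $\delta=3(M+n+2)-1$. By Fubini's theorem, we may fix the coefficients with $|\alpha|>\delta$ and absorb their terms into $f_0$. Then $f=f_0+p$, where $p$ has a density on $\mathcal P_\delta$.

Let $\gamma\in\mathbb R^q$ list the gradients and Hessians of $f$ at the distinct points among the $y^l$. Given the record and an arbitrary $\gamma$, we can replay the earlier iterations, taking the decisions from the record and the derivatives of $f$ from $\gamma$. This produces locally Lipschitz functions $y^l(\gamma)$ and $\lambda^k(\gamma)$. An actual run satisfies the $q$ equations

$$\big(\nabla f(y^l(\gamma)),\nabla^2f(y^l(\gamma))\big)_l=\gamma, \tag{17}$$

in which $l$ runs over the first occurrences of the distinct points.

By Lemma 5, there is a flat trajectory $\hat x^0,\dots,\hat x^{n+2}$ for $P^k$ with no stationary point. We distinguish two cases.

*Case 1: $\hat x^i=y^l$ for some $i\le n+1$ and some $l$.* Fix $l$ and the size of the next step. Then $\hat x^{i+1}$ is a locally Lipschitz function of $\gamma$, and it differs from $y^l$. Flatness prescribes $p(\hat x^{i+1})-p(y^l)$ as a locally Lipschitz function of $\gamma$. The equations (17) involve only derivatives. By Hermite interpolation, the new equation is independent of them, even if $\hat x^{i+1}$ is one of the earlier points. We have $q$ parameters and $q+1$ equations.

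*Case 2: none of $\hat x^0,\dots,\hat x^{n+1}$ is among the $y^l$.* These points contain configuration (i) or (ii) from the proof of Lemma 2. Append $\gamma$ to the parameters used there, and append (17) to the equations. The dependence of $P^k$ and $B$ on $\lambda^k(\gamma)$ is locally Lipschitz and goes into $\Psi$. At most $M+n+2$ distinct points are involved, so surjectivity still holds. The equations still outnumber the parameters.

Both cases involve countably many discrete choices. For each choice, Lemma 1 confines $p$ to a null set. □

In the setting of Theorem 3, the algorithm therefore almost surely either stops in Step 1 or produces the infinite sequence studied in [6, Sects. 4 and 5].

If the problem is to remain unperturbed, the genericity can be placed in the trial steps.

**Theorem 4** *Let $f$ and $h$ be real analytic on $\mathbb R^n$, let A2 hold, and fix $\rho_0$. Let $\{\tau_j\}$ have period $N=n+m+1$. For almost every $(\tau_0,\dots,\tau_{N-1})\in(0,1]^N$, every execution of Step 2 ends, for every starting point.*

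*Proof* The penalty parameter takes countably many values, so fix one. For $\zeta=(x,\lambda)$, let $P_\lambda$ and $d(\zeta)$ be given by (15) and (5) with $\lambda^k=\lambda$. Define
$$g(\zeta,t)=P_\lambda(x+td(\zeta))-P_\lambda(x).$$
This function is analytic in $t$, and all its $t$-derivatives are locally Lipschitz in $(\zeta,t)$. If $d(\zeta)\ne0$, then $\partial_tg(\zeta,0)<0$, so each zero of $g(\zeta,\cdot)$ has some finite order $i\ge1$.

Consider the set where $\partial_t^{i-1}g=0$ and $\partial_t^ig\ne0$. Near any of its points, the mean value theorem gives $|t-t'|\le C\|\zeta-\zeta'\|$ for all pairs $(\zeta,t)$, $(\zeta',t')$ in the set. Thus the zeros of $g$ with $d(\zeta)\ne0$ are covered by countably many graphs of Lipschitz functions $t=t(\zeta)$, defined on subsets of $\mathbb R^{n+m}$.

Apply this at each step of a flat trajectory without stationary points. Its vector of step sizes $(t_0,\dots,t_{N-1})$ is then the value at its initial pair $\zeta$ of one of countably many locally Lipschitz maps. Since $N>n+m$, all such vectors lie in a null set $Z\subset\mathbb R^N$.

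By Lemma 5, an infinite inner loop implies $(2^{-l_0}\tau_0,\dots,2^{-l_{N-1}}\tau_{N-1})\in Z$ for some integers $l_i\geq0$. The vectors $\tau$ with this property form a null set. □

## 6 Examples

**Example 1** (Exceptional problems exist) Let
$$f(x)=\tfrac52\sqrt{1+x_1^2},\qquad h(x)=x_2,\qquad \Omega=[-2,2]^2.$$
The solution $0$ satisfies the linear independence constraint qualification and second-order sufficiency. Run Step 2 of Algorithm 2 with $Q=I$, $\tau_j\equiv1$, $\epsilon_0=1$, $\lambda^0=0$ and $x^0=(\xi,0)$, where $\frac34<\xi\le\frac9{10}$.

The second coordinate and the multiplier remain zero, so (16) is simple decrease of $f$. A unit step sends $\pm\xi$ to $\mp S(\xi)$, where
$$S(\xi)=\frac{5\xi}{2\sqrt{1+\xi^2}}-\xi.$$
We have $S(\frac34)=\frac34$ and $0<S'<1$ on $[\frac34,\frac9{10}]$. Hence $|x_1|$ decreases strictly to $\frac34$, and every unit step strictly decreases $f$ and is accepted. Yet $\|D^j\|>\frac32$ for all $j$, so the first inner loop never ends.

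**Example 2** (Linear perturbations do not suffice) Let $\Omega=\mathbb R^2$, $B=I$ and
$$P(x)=\tfrac52\sqrt{1+\|x\|^2}+\langle g,x\rangle,\qquad \|g\|<\tfrac32.$$
Choose $v\perp g$ with $\|v\|^2=\frac9{16}-\frac14\|g\|^2$, and put $x^\pm=-g/2\pm v$. Then $\|x^\pm\|=\frac34$, so $\nabla P(x^\pm)=\pm2v$ and $P(x^+)=P(x^-)$. Algorithm 1 started at $x^+$ alternates between these two points. This happens for every $g$ in an open ball.

**Example 3** (The memory $n$ is optimal) Let $B=I$. Let $e$ be the vector of ones, let $e_1,\dots,e_n$ be the coordinate vectors, and put $e_0=0$. Define $y^0=0$ and $y^{j+1}=y^j+e+e_j$ for $0\le j<n$. Let $\Omega$ contain these distinct points in its interior. Choose a polynomial $P_0$ with
$$P_0(y^j)=0,\qquad\nabla P_0(y^j)=-e-e_j,\qquad\nabla^2P_0(y^j)=0,\qquad 0\le j\le n.$$

Put $T_P(x)=x-\nabla P(x)$ and $\Phi_P(x)=\big(P(T_P^j(x))-P(x)\big)_{j=1}^n$. Then $\Phi_{P_0}(0)=0$ and $\Phi_{P_0}'(0)=-I$. So there is a small closed ball about $0$ that $x\mapsto x+\Phi_P(x)$ maps into itself, for every $P$ that is $C^1$-close to $P_0$ near the points $y^j$.

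By Brouwer's theorem, $\Phi_P$ has a zero $x^0$ in this ball. From $x^0$, Algorithm 1 takes $n$ nonzero unit steps with $P(x^n)=P(x^0)$. Thus (4) with $x^{j-n+1}$ in place of $x^{j-n}$ fails at $j=n-1$, for every $c>0$ and for all these $P$.

**Example 4** (Arbitrary matrices cannot be allowed) Let $P$ be $C^2$-close to $x^2$ on $[-2,2]$. There is a point $y$ near $-1$ with $P(y)=P(1)$. The numbers $P'(1)/(1-y)$ and $P'(y)/(y-1)$ are close to $1$. Used alternately as the matrix in (5), with unit steps, they produce the flat cycle $1,y,1,\dots$. Hence uniform boundedness and positive definiteness of the matrices are not enough, even for generic objectives.

## 7 Conclusions

For almost every $C^{2,1}$ objective, bounded sequences of step halving with a memoryless Lipschitz scaling converge to stationary points, from every starting point. For Hessian-free and Hessian-dominating scalings, sufficient decrease then holds automatically over every $n+1$ consecutive steps, and this number is optimal. The same counting argument shows that the sSQP algorithm of [6], with memoryless matrices and a fixed start, is almost surely well defined without constraint qualifications.

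The constant in (12) comes from compactness, and we give no estimate for it. Quasi-Newton matrices with memory, such as BFGS, are not covered. For unconstrained problems and Hessian-free scalings, we leave open whether the degree four in Theorems 1 and 2 can be lowered to three or two.
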